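# Massive QCD Dirac spectra by analytic continuation: An arithmetic criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In chiral random matrix models with $\beta$-fold degenerate fermions, massive spectral correlators are ratios of massless ones taken at fictitious negative energies. For every $\beta>0$ and every integer topological charge $\nu\ge0$, we decide whether these fictitious values are constant linear combinations of analytic continuations of the physical correlators. If $\beta/2$ is rational with denominator $r$, and the matrix size is at least $r$, this happens exactly when $r$ divides $\nu$ and is $1$, a prime, or twice an odd prime. In particular, at $\beta=1$ and even $\nu$ the massive correlators are ratios of discontinuities of massless ones, whereas at odd $\nu$ the method fails. For irrational $\beta$ a limit of finite combinations always works, and the branches of the density also yield the distribution of every individual eigenvalue. The results are proved at finite size for any confining polynomial potential, and in the microscopic limit for the Gaussian model.

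---

The eigenvalues of the QCD Dirac operator nearest to the origin are described by chiral random matrix theory, with a Dyson index $\beta=1,2$, or $4$ fixed by the gauge group and the fermion representation [1]. Dynamical quarks enter through the fermion determinant, and one would like to deduce their effect from the simpler massless ensemble. Akemann and Kanzieper [2] showed how to do so for $\beta$-fold degenerate masses. Each group of $\beta$ quarks of mass $m$ acts as one more eigenvalue, placed at the fictitious energy $-m^2$. Massive correlators thus become ratios of massless correlators with some negative arguments [Eq. (2) below]. This link holds for every $\beta>0$. It complements the representation of spectral correlators by partition functions with imaginary masses [3].

To use the link, one has to pass from positive energies to negative ones. For even $\beta$ this is a plain substitution. For $\beta=1$, Ref. [2] observes that the modulus of the Vandermonde determinant forbids the substitution, and obtains the massive density by a separate calculation. The general $\beta=1$ correlators were found by Pfaffian methods [4]. Substitution, however, explores only one Riemann sheet of a function that may be branched at the origin. In this Letter we ask whether the fictitious energies can be reached by using all the sheets, and we find that the answer depends on the arithmetic of $\beta$.

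The closest earlier work is that of Forrester and Rains [5]. For the Jacobi weight at finite size, they used a Fuchsian system to compute connection matrices for Selberg correlation integrals, and from these the monodromy when no logarithms occur. They also noticed a congruence property at rational $\beta$. Our question requires the logarithmic cases as well, and we treat them without a differential equation, for any polynomial potential and any number of arguments. The bookkeeping of phases goes back to Dotsenko and Fateev [6], and its relation to Gaussian binomials and quantum groups is well known [7].

We now fix the model. Let $\beta=2\theta>0$, let $\nu\ge0$ be an integer, and put

$$w(\lambda)=\lambda^{a}e^{-\beta V(\lambda)},\qquad a=\theta(\nu+1)-1,$$

where $V$ is a nonconstant real polynomial with positive leading coefficient. The massless ensemble consists of $n$ positive levels, the squared Dirac eigenvalues, with joint density $Z_n^{-1}|\Delta(\lambda)|^\beta\prod_i w(\lambda_i)$. Here $\Delta$ is the Vandermonde determinant. For nonzero real $x_j$ of either sign, define

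$$R_{n,p}(x_1,\dots,x_p)=\frac{n!\,\prod_j w(x_j)}{(n-p)!\,Z_n}\int_{\mathbb R_+^{n-p}}|\Delta(x,\lambda)|^\beta\prod_i w(\lambda_i)\,d\lambda_i ,\tag{1}$$

with $(-y)^a=e^{i\pi a}y^a$ for $y>0$. At positive arguments these are the correlation functions. The massive ensemble has the weight $w(\lambda)\prod_{f=1}^{N_f}(\lambda+m_f^2)^\beta$, and for distinct $m_f>0$ the link of Ref. [2] reads

$$R^{\rm massive}_{n-N_f,\,p}(\lambda)=\frac{R_{n,p+N_f}(\lambda,-m_1^2,\dots,-m_{N_f}^2)}{R_{n,N_f}(-m_1^2,\dots,-m_{N_f}^2)}.\tag{2}$$

Up to elementary factors, the denominator is the massive partition function.

Fix distinct nonzero real numbers $z=(z_1,\dots,z_p)$, with $0\le p<n$. Let $\Omega$ be the complex plane without the rays $\{tz_j:t\ge1\}$, and let $\tilde\Omega$ be the universal cover of $\Omega\setminus\{0\}$. We shall see that $R_{n,p+1}(x,z)$ continues from small positive $x$ to a holomorphic function $\tilde R_{n,p+1}(x,z)$ on $\tilde\Omega$. Its *branches* are the functions $\tilde R_{n,p+1}(e^{2\pi is}x,z)$, $s\in\mathbb Z$. The question is whether there are finitely many constants $c_s$ such that

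$$R_{n,p+1}(-m^2,z)=\sum_s c_s\,\tilde R_{n,p+1}\big(e^{(2s+1)\pi i}m^2,z\big),\qquad -m^2\in\Omega .\tag{3}$$

The condition $-m^2\in\Omega$ says that $m$ is lighter than the masses already present in $z$. Applied to the masses in decreasing order, Eq. (3) therefore builds the whole right-hand side of Eq. (2) out of physical massless correlators.

**Theorem.** *Let $\rho_k$ be the density of the $k$th smallest massless level. If $\beta$ is rational, let $r$ be the denominator of $\beta/2$ in lowest terms.*

*(A) Suppose that $r$ divides $\nu$ and is $1$, a prime, or twice an odd prime. Then Eq. (3) holds for all $V$, $n$, and $z$, with coefficients $c_0,\dots,c_{r-1}$ that depend only on $\beta$. The branches of the density span the same space as the functions $\sum_{k\equiv j\ ({\rm mod}\ r)}\rho_k$, $1\le j\le r$.*

*(B) For every other pair $(\beta,\nu)$ with rational $\beta$, every $V$, and every $n\ge r$, no constants satisfy Eq. (3) with $p=0$.*

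*(C) Suppose that $\beta$ is irrational. For every $K$ there are coefficients $c^{(K)}_s$, depending only on $\beta$, $\nu$, and $K$, which satisfy Eq. (3) for all $V$, $z$, and $n\le K$. At each finite $n$, every $\rho_k$ is a linear combination of branches of the density.*

*(D) In the microscopic limit of the Gaussian model, $V(\lambda)=\lambda/8n$ with $n\to\infty$, statements (A) and (B) remain true. For irrational $\beta$, Eq. (3) holds as a limit along a sequence $K\to\infty$, and every $\rho_k$ is a locally uniform limit of linear combinations of branches of the density.*

At $\nu=0$, for example, continuation succeeds for $\beta=1,\frac23,\frac25,\frac13$ and fails for $\beta=\frac12,\frac29,\frac2{15}$.

The proof starts from an exact formula for the monodromy. By Eq. (1), $R_{n,p+1}(x,z)/R_{n,p}(z)$ is the one-point function of $n-p$ levels with the weight $w(\lambda)\prod_j|\lambda-z_j|^\beta$. On $\Omega\cap\mathbb R$ this weight equals $\lambda^au(\lambda)$, where

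$$u(t)=e^{-\beta V(t)}\prod_j|z_j|^\beta(1-t/z_j)^\beta$$

is holomorphic in the star-shaped domain $\Omega$. It is thus enough to treat the one-point function of such a weight. We again call the weight $w$ and the number of levels $n$.

Put $q=e^{-i\pi\beta}$, and regard the Gaussian binomials [8]

$$b_l(N)=\sum_{1\le k_1<\dots<k_l\le N}q^{\sum_j(k_j-j)}=\prod_{j=1}^{l}\frac{1-q^{N-j+1}}{1-q^j}\tag{4}$$

as sequences in $N=0,1,2,\dots$. The product is understood as a polynomial in $q$. Since $b_l(N)=0$ for $N<l$ and $b_l(l)=1$, every sequence has a unique expansion $f=\sum_l\alpha_lb_l$. Complex conjugation gives $\bar b_l(N)=q^{-l(N-l)}b_l(N)$. Set

$$e_l=\theta\,l(l+\nu),\qquad \tau_l=e^{2\pi ie_l}=q^{-l(l+\nu)},$$

and define a linear operator $T$ on sequences by

$$(Tb_l)(N)=\tau_l\,\bar b_l(N)=q^{-l(N+\nu)}\,b_l(N).\tag{5}$$

The value $(Tf)(N)$ involves only $f(0),\dots,f(N)$. Thus $T$ is triangular, with diagonal entries $\tau_N$, and is invertible.

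Let $N(x)$ be the number of levels in $(0,x)$, and put $\Phi_f(x)=\mathbb E\,f(N(x))$ for small $x>0$. Our basic relations are the following: *for every $\beta>0$ and every $f$, the function $\Phi_f$ continues holomorphically to $\tilde\Omega$, and*

$$\Phi_f(e^{2\pi i}x)=\Phi_{Tf}(x),\qquad \Phi_{b_1}'(e^{i\pi}m^2)=R_{n,1}(-m^2).\tag{6}$$

To prove them, take $1\le l\le n$ and $x\in\Omega$ with $0<\arg x<2\pi$, and define

$$G_l(t)=\frac{n!}{(n-l)!\,Z_n}\int_{\mathbb R_+^{n-l}}|\Delta(\lambda)|^\beta\prod_{i}\Big[w(\lambda_i)\prod_{j=1}^l(\lambda_i-t_j)^\beta\Big]d\lambda ,$$

$$U_l(x)=x^{e_l}\int_{0<y_1<\dots<y_l<1}G_l(xy_1,\dots,xy_l)\,|\Delta(y)|^\beta\prod_j y_j^a\,u(xy_j)\,dy .\tag{7}$$

The powers in $G_l$ are principal values. We put $U_0=1$, and $U_l=0$ for $l>n$. Each $U_l$ is holomorphic, and by dominated convergence it extends continuously to $\arg x=0$ and $\arg x=2\pi$.

At $\arg x=0$, substitute $t_j=xy_j$. This absorbs the prefactor, because $e_l=l(a+1)+\theta l(l-1)$. The integral becomes the expectation of a sum over all ways of selecting $l$ of the $N(x)$ lowest levels. Each pair with $\lambda_i<t_j$ contributes the phase $q$. If the selected levels have ranks $k_1<\dots<k_l$, there are $\sum_j(k_j-j)$ such pairs. Hence $U_l(x)=\mathbb E\,b_l(N(x))$.

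At $\arg x=2\pi$ the phases are conjugated, and the prefactor supplies $\tau_l$. The boundary value there is $\mathbb E\,(Tb_l)(N(|x|))$.

Now define $\Phi_f=\sum_l\alpha_lU_l$ for $0\le\arg x\le2\pi$, and set $\Phi_f(e^{2\pi is}x)=\Phi_{T^sf}(x)$ on the other sheets. The boundary values just computed make this function continuous across every seam, so it is holomorphic by Morera's theorem. Finally, $U_1'(x)=x^au(x)G_1(x)$, which equals $R_{n,1}(-m^2)$ at $x=e^{i\pi}m^2$. This proves Eq. (6).

The second relation in Eq. (6) already identifies the fictitious energies for every $\beta$. They are reached by continuing the twisted density $\Phi'_{b_1}=\sum_kq^{k-1}\rho_k$ through the upper half-plane. The physical density is $\Phi_{\rm id}'=\sum_k\rho_k$, where ${\rm id}(N)=N$. With $P(\zeta)=\sum_sc_s\zeta^s$, the two sides of Eq. (3) for the one-point function differ by

$$\Phi'_{P(T)\,{\rm id}-b_1}(e^{i\pi}m^2).\tag{8}$$

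As $x\to0$, Eq. (7) gives $U_l(x)\sim C_lx^{e_l}$ with $C_l>0$, and the exponents $e_l$ increase strictly. So $U_0,\dots,U_n$ are linearly independent. Since $P(T)\,{\rm id}-b_1$ vanishes at $N=0$, the expression (8) vanishes identically if and only if

$$P(T)\,{\rm id}=b_1\quad\text{on }\{0,\dots,n\}.\tag{9}$$

To solve Eq. (9) we introduce the difference operator

$$(Lf)(N)=d_N\,[f(N)-f(N-1)],\qquad d_N=(1-q^N)(1-q^{-N-\nu}),$$

with $(Lf)(0)=0$. It satisfies

$$L\,{\rm id}=(1-q)(1-T)\,b_1,\tag{10}$$

$$Lb_l=d_l\,b_l-(1-q^l)(1-q^{l+1})\,b_{l+1},\tag{11}$$

$$LT=TL.\tag{12}$$

Both sides of Eq. (10) equal $d_N$. Equation (11) follows by applying, in turn, three consequences of Eq. (4):

$$b_l(N)-b_l(N-1)=q^{N-l}b_{l-1}(N-1),$$
$$(1-q^N)\,b_{l-1}(N-1)=(1-q^l)\,b_l(N),$$
$$q^{N-l}b_l(N)=b_l(N)-(1-q^{l+1})\,b_{l+1}(N).$$

For Eq. (12), conjugate Eq. (11) and use $\bar d_N=q^\nu d_N$ to get

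$$L\bar b_l=d_l\,\bar b_l-q^{-2l-1-\nu}(1-q^l)(1-q^{l+1})\,\bar b_{l+1}.$$

Since $\tau_{l+1}=q^{-2l-1-\nu}\tau_l$, multiplication by $\tau_l$ gives $LTb_l=TLb_l$.

**(i)** Consider first rational $\beta$, so that $q$ is a primitive $r$th root of unity. If $r=1$, then $T=1$ and $b_1={\rm id}$, and (A) holds with $P=1$. Assume now that $r\ge2$.

Let $\mathcal P$ be the space of $r$-periodic sequences vanishing at $0$. By Eq. (4), it has the basis $b_1,\dots,b_{r-1}$. By Eqs. (5) and (11), it is invariant under $T$ and $L$, and $b_1$ is a cyclic vector for $L$ on it. The sequence $b_{r-1}$ is the indicator of $N\equiv-1\pmod r$, so the first of the three identities above gives $b_r(N)=\lfloor N/r\rfloor$. Hence

$${\rm id}=r\,b_r+g,\qquad g\in\mathcal P,\qquad Tb_r=b_r,\qquad Lb_r=0 .$$

For $n\ge r$, evaluation at $N=r$ and periodicity show that Eq. (9) is equivalent to

$$P(1)=0,\qquad P(T)\,g=b_1 .\tag{13}$$

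These two conditions imply Eq. (9) for every $n$.

Suppose that $r$ does not divide $\nu$, and choose $0<N<r$ with $N\equiv-\nu\pmod r$. By Eq. (5), $(Tf)(N)=f(N)$ for all $f$. Equations (9) and (13) would then give $b_1(N)=P(1)N=0$. This is false, because $q^N\neq1$.

Suppose next that $r$ divides $\nu$. Then $\tau_l=e^{i\pi\beta l^2}$ and $d_l=2-2\cos\pi\beta l$, so $L$ is invertible on $\mathcal P$. Put

$$H(\zeta)=(1-q)(1-\zeta)P(\zeta).\tag{14}$$

Applying $L$ and using Eqs. (10) and (12), we turn $P(T)g=b_1$ into $H(T)b_1=Lb_1$. Since $b_1$ is cyclic for $L$, Eq. (13) is equivalent to

$$H(1)=H'(1)=0,\qquad H(T)=L\ \text{ on }\mathcal P .\tag{15}$$

The diagonal entries of Eq. (15), together with $H(1)=0$, give $H(\tau_l)=d_l$ for $0\le l<r$. A necessary condition is therefore that $\tau_l=\tau_k$ implies $d_l=d_k$, that is,

$$l^2\equiv k^2\ \ ({\rm mod}\ r)\quad\Longrightarrow\quad l\equiv\pm k\ \ ({\rm mod}\ r).\tag{16}$$

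If $h^2$ divides $r$ for some $h>1$, this fails for $l=r/h$ and $k=0$. If $r$ is squarefree and has two odd prime factors, the Chinese remainder theorem provides a square root of $1$ other than $\pm1$, and it fails again. The remaining $r$ are the primes and the doubles of odd primes, and these satisfy Eq. (16). This proves (B).

For the remaining $r$ we construct $H$. The operator $L$ is cyclic on $\mathcal P$, and $d_l=d_{r-l}$. Its minimal polynomial therefore has a double root $d_l$ for each $1\le l<r/2$, and a simple root $d_{r/2}$ if $r$ is even. Since $T$ commutes with $L$, we have $T=F(L)$ for a unique polynomial $F$ of degree less than $r-1$, and $F(d_l)=\tau_l$.

We also need $F'(d_l)$ for $l<r/2$. Identify $\mathcal P$ with the functions on $\{0,\dots,r-1\}$ vanishing at $0$. Replace $\nu$ by $0$, which changes neither operator, and then vary $\beta$ slightly. The two matrices still commute and $b_1$ stays cyclic. So $F$ varies continuously and still satisfies $F(d_l)=\tau_l$. By l'Hôpital's rule,

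$$F'(d_l)=\lim_{\beta'\to\beta}\frac{e^{i\pi\beta' l^2}-e^{i\pi\beta'(r-l)^2}}{2\cos\pi\beta'(r-l)-2\cos\pi\beta' l}=\frac{i\,(2l-r)\,\tau_l}{2\sin\pi\beta l}\neq0 .$$

By Eq. (16), the points $\tau_l$ with $0\le l\le r/2$ are distinct. Hermite interpolation thus gives a unique polynomial $H$ of degree at most $r$ with

$$H(\tau_l)=2-2\cos\pi\beta l\quad(0\le l\le r/2),\qquad \tau_lH'(\tau_l)=\frac{2i\sin\pi\beta l}{r-2l}\quad(0\le l<r/2).\tag{17}$$

The conditions at $l=0$ say that $H(1)=H'(1)=0$. The others say that $H(F(\xi))-\xi$ is divisible by the minimal polynomial of $L$. Hence Eq. (15) holds, and Eqs. (14) and (17) give the coefficients $c_0,\dots,c_{r-1}$ explicitly. For instance,

$$P(\zeta)=\tfrac12(1-\zeta)\quad(r=2),\qquad P(\zeta)=\tfrac13(\zeta-1)\big[(2q-1)\zeta-4\big]\quad(r=3).$$

The span of the sequences $T^s\,{\rm id}$ now contains $b_1$. By Eq. (15) it contains all of $\mathcal P$, so it equals $\mathcal P\oplus\mathbb C\,b_r$. This is the space of sequences that vanish at $0$ and have $r$-periodic increments. Since $\Phi_f'=\sum_k[f(k)-f(k-1)]\rho_k$, the proof of (A) is complete.

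For $r=2$ we have $T^2=1$. Thus, for odd integer $\beta$ and even $\nu$,

$$R_{n,p+1}(-m^2,z)=\tfrac12\Big[\tilde R_{n,p+1}(e^{i\pi}m^2,z)-\tilde R_{n,p+1}(e^{-i\pi}m^2,z)\Big].\tag{18}$$

In these sectors the obstacle met in Ref. [2] is removed by taking a discontinuity across the negative axis.

As a check, consider the microscopic $\beta=1$ density $S_1(X,X)$ given by Eq. (19) of Ref. [2]. For even $\nu$, its only two-valued term is $J_\nu(\sqrt X)/4\sqrt X$. Half the discontinuity at $X=-\mu^2$ is $i^{\nu-1}I_\nu(\mu)/4\mu$, which reproduces the one-flavor partition function $I_\nu(\mu)$ [9].

**(ii)** Next let $\beta$ be irrational. We work on the functions on $\{0,\dots,K\}$ vanishing at $0$, and put

$$\delta=\min_{1\le k\le K(K+\nu)}|1-q^k|>0 .$$

The numbers $1,\tau_1,\dots,\tau_K$ are at mutual distance at least $\delta$. So $T$ has simple spectrum, $1-T$ is invertible, and by Eq. (12) $L$ is the function of $T$ that takes the value $d_l$ at $\tau_l$. Equation (10) gives

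$$b_1=(1-q)^{-1}(1-T)^{-1}L\,{\rm id},$$

and Eq. (11) then produces $b_2,\dots,b_K$ in succession. It follows that $b_j=P_{j,K}(T)\,{\rm id}$ on $\{0,\dots,K\}$, for a polynomial $P_{j,K}$ of degree less than $K$ with $|P_{j,K}(\tau_l)|\le(8/\delta^2)^j$ for $1\le l\le K$.

The choice $j=1$ solves Eq. (9) for all $n\le K$. The indicator of $N\ge k$, which corresponds to $\rho_k$, is a combination of $b_1,\dots,b_K$ on $\{0,\dots,K\}$. This proves (C).

For the microscopic limit we must control the coefficients. By Lagrange's formula, the sum $\|P_{j,K}\|$ of their moduli is at most $K(2/\delta)^{K-1}(8/\delta^2)^j$. Let $M$ be a large continued-fraction denominator of $\theta$. For $1\le k<M$, the distance from $k\theta$ to the integers exceeds $1/2M$, so $|1-q^k|\ge2/M$. Choose $K$ maximal with $K(K+\nu)<M$. Then $\delta\ge2/[(K+1)(K+1+\nu)]$. Along this sequence of $K$, and for fixed $j$,

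$$\|P_{j,K}\|\le e^{O(K\log K)}.\tag{19}$$

No Diophantine condition on $\beta$ is needed.

**(iii)** It remains to take the microscopic limit. Now $w(\lambda)=\lambda^ae^{-\kappa\lambda}$ with $\kappa=\theta/4n$, so that $\sqrt\lambda$ and $m$ are microscopic variables. We use one result of Ramírez and Rider [10, Theorem 1]: for $\beta>0$, $\nu>-1$, and each fixed $k$, the $k$ smallest levels of this ensemble converge jointly in law as $n\to\infty$. We also need bounds on $U_l$ that are uniform in $n$, which we derive first for $p=0$.

The Laguerre form of Selberg's integral [11] is

$$Z_n=n!\,\kappa^{-e_n}\prod_{j=1}^n\frac{\Gamma(\theta(\nu+j))\,\Gamma(\theta j)}{\Gamma(\theta)} .$$

The integral in $G_l(0)$ is the same one with $n-l$ levels and charge $\nu+2l$. Therefore

$$G_l(0)=\frac{\kappa^{e_l}\,\Gamma(\theta)^l}{\prod_{j=1}^{2l}\Gamma(\theta(\nu+j))}\prod_{j=1}^{l}\frac{\Gamma(\theta(n+\nu+j))}{\Gamma(\theta(n+1-j))}.$$

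This has a positive limit as $n\to\infty$. Since $\Gamma(x+h)/\Gamma(x)\le(x+h)^h$, the last product is at most $[\theta(2+\nu)n]^{e_l}$. Stirling's formula then gives $G_l(0)\le\exp(Cl^2-cl^2\log l)$. Here and below, $C,c>0$ denote constants independent of $n$ and $l$.

To move away from $t=0$, fix $Y>0$, $\sigma\ge0$, and $n'\le n$. Let $J(Y)$ be the total mass of $|\Delta(\lambda)|^\beta\prod_{i=1}^{n'}w(\lambda_i)(\lambda_i+Y)^\sigma$, and let $\langle\cdot\rangle$ be the corresponding average. Choose $\max(0,-a)<\gamma<1$, and put

$$v_i=\Big(\frac{\lambda_i}{\lambda_i+Y}\Big)^\gamma,\qquad S=\sum_i\frac1{\lambda_i+Y}.$$

Integration by parts has no boundary term, because $a+\gamma>0$. It gives

$$\kappa\Big\langle\sum_iv_i\Big\rangle=\Big\langle\sum_i\Big[\frac{(a+\gamma)v_i}{\lambda_i}+\frac{(\sigma-\gamma)v_i}{\lambda_i+Y}\Big]+\beta\sum_{i<j}\frac{v_i-v_j}{\lambda_i-\lambda_j}\Big\rangle .$$

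The left side is at most $\theta/4$. The second term in the brackets sums to at least $-\gamma S$. Each difference quotient is at least $\gamma Y/[(\lambda_i+Y)(\lambda_j+Y)]$, so the last term is at least $\theta\gamma(YS^2-S)$. Minimizing over $S$, we obtain

$$(a+\gamma)\Big\langle\sum_i\frac{v_i}{\lambda_i}\Big\rangle\le\frac\theta4+\frac{(1+\theta)^2}{4\theta Y}.$$

Since $\log(1+x)\le x(1+x)^{-\gamma}/(1-\gamma)$ for $x\ge0$, it follows that $\langle\sum_i\log(1+Y/\lambda_i)\rangle\le C_Y$, uniformly in $n$, $n'$, and $\sigma$. Jensen's inequality now gives

$$\frac{J(0)}{J(Y)}=\Big\langle\prod_i(1+Y/\lambda_i)^{-\sigma}\Big\rangle\ge e^{-\sigma C_Y}.\tag{20}$$

Taking $\sigma=\beta l$ and $n'=n-l$, we find $|G_l(t)|\le G_l(0)\,e^{\beta lC_Y}$ when all $|t_j|\le Y$. Hence

$$|U_l(x)|\le|x|^{e_l}\exp(Cl^2-cl^2\log l),\qquad|x|\le Y,\quad 0\le\arg x\le2\pi .\tag{21}$$

Only absolute values were used, so the same bound holds for $\mathbb E\binom{N(x)}{l}$, and hence for the probability that $N(x)\ge l$. For $p>0$, the estimate with $l+p$ in place of $l$ and $Y\ge\max_j|z_j|$ gives Eq. (21) for the product $R_{n,p}(z)U_l(x)$.

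Write $\|f\|_l=\max_{k\le l}|f(k)|$. The $q$-binomial inversion formula [8] reads

$$\alpha_l=\sum_{k\le l}(-1)^{l-k}q^{(l-k)(l-k-1)/2}\,b_k(l)\,f(k).$$

As $|b_k(l)|\le\binom lk$, and $T^{-1}$ is the complex conjugate of $T$, we get

$$|\alpha_l|\le2^l\|f\|_l,\qquad\|T^{\pm1}f\|_l\le3^l\|f\|_l .\tag{22}$$

Thus, whenever $\|f\|_l\le e^{O(l^2)}$, the functions $R_{n,p}(z)\Phi_f$ are locally bounded on $\tilde\Omega$, uniformly in $n$.

Let $p=0$. By Ref. [10] and the tail bound on $N(x)$, $\Phi_f(x)$ converges for all but countably many $x>0$. By Vitali's theorem it converges on all of $\tilde\Omega$, together with its derivative. Equations (6) and (8), and the expansion $\Phi_f=\sum_l\alpha_lU_l$, pass to the limit.

At negative arguments $G_l\ge G_l(0)$, so the limiting functions obey $|U_l(e^{i\pi}y)|\ge C_ly^{e_l}$ with $C_l>0$. With Eq. (21), this shows that the first nonzero term of $\sum_l\alpha_lU_l$ dominates as $y\to0$. Hence $\Phi_f=0$ forces $f=0$. The limiting Eq. (3) with $p=0$ is therefore equivalent to Eq. (9) for all $n$. This proves (B) in the limit, and also (A) for $p=0$.

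For irrational $\beta$, the sequence $f_K=P_{j,K}(T)\,{\rm id}-b_j$ vanishes on $\{0,\dots,K\}$. By Eqs. (19) and (22), it satisfies $\|f_K\|_l\le e^{Cl^2}$ for $l>K$, with $C$ independent of $K$ along the sequence chosen in (ii). The same is true of $T^sf_K$ for each fixed $s$. By Eq. (21),

$$R_{n,p}(z)\,\Phi_{f_K}\longrightarrow0\qquad(K\to\infty),\tag{23}$$

locally uniformly on $\tilde\Omega$ and uniformly in $n$. For $p=0$, each $U_j'$ with $j\ge1$ is thus a limit of combinations of branches of the microscopic density. The case $j=1$ is Eq. (3). The claim about $\rho_k$ follows from its convergent expansion in the $U_j'$.

Finally, let $p>0$. We first show that $R_{n,p}$ converges at positive arguments. It equals $G_p(0)|\Delta(z)|^\beta\prod_jw(z_j)$ times the average of $\prod_j|\chi(z_j)|^\beta$. Here $\chi(t)=\prod_i(1-t/\lambda_i)$, and the average is over $n-p$ levels with charge $\nu+2p$. For $|t|\le Y-1$, both $|\chi(t)|$ and $|\chi'(t)|$ are at most $\chi(-Y)$, whose $\beta p$th moment is bounded by Eq. (20). So the $R_{n,p}$ are locally bounded and equicontinuous on $(0,\infty)^p$. Their integrals against continuous, compactly supported functions converge, by Ref. [10] and the tail bound. Hence they converge locally uniformly.

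We now add the negative arguments one at a time, heaviest first. If $R_{n,p+1}(x,z)$ converges for small $x>0$, then Vitali's theorem gives the convergence of all its branches. In case (A), Eq. (3) shows that $R_{n,p+1}(-m^2,z)$ converges and obeys the same relation. For irrational $\beta$ the same conclusion holds with a limit in $K$, because Eq. (23) is uniform in $n$. This completes the proof of (D), and of the theorem.

To summarize, the fictitious negative energies of Ref. [2] are, for every $\beta$, the analytic continuation of a massless density in which the $k$th level carries the phase $e^{-i\pi\beta(k-1)}$. Going around the hard edge generates this twisted density from the ordinary one when $\beta$ is irrational, or when the denominator of $\beta/2$ divides $\nu$ and is $1$, a prime, or twice an odd prime. Among the three symmetry classes of QCD, the only case that linear continuation cannot reach is $\beta=1$ with odd topological charge.

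---

[1] E. V. Shuryak and J. J. M. Verbaarschot, Nucl. Phys. A **560**, 306 (1993); J. J. M. Verbaarschot, Phys. Rev. Lett. **72**, 2531 (1994).

[2] G. Akemann and E. Kanzieper, Phys. Rev. Lett. **85**, 1174 (2000), hep-th/0001188.

[3] P. H. Damgaard, Phys. Lett. B **424**, 322 (1998); G. Akemann and P. H. Damgaard, *ibid.* **432**, 390 (1998). For the density at even $\beta$, see also P. J. Forrester, J. Math. Phys. **35**, 2539 (1994).

[4] T. Nagao and S. M. Nishigaki, Phys. Rev. D **62**, 065006 and 065007 (2000), hep-th/0001137 and hep-th/0003009.

[5] P. J. Forrester and E. M. Rains, Commun. Math. Phys. **309**, 771 (2012), arXiv:1011.1654, Propositions 4 and 5.

[6] Vl. S. Dotsenko and V. A. Fateev, Nucl. Phys. B **240**, 312 (1984).

[7] G. Felder and C. Wieczerkowski, Commun. Math. Phys. **138**, 583 (1991). In quantum group language, $L$ is the analog of a Casimir operator and $T$ of a full twist.

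[8] G. E. Andrews, *The Theory of Partitions* (Addison-Wesley, Reading, 1976), Chap. 3.

[9] H. Leutwyler and A. Smilga, Phys. Rev. D **46**, 5607 (1992).

[10] J. A. Ramírez and B. Rider, Commun. Math. Phys. **288**, 887 (2009), arXiv:0803.2043; erratum, *ibid.* **307**, 561 (2011).

[11] P. J. Forrester, *Log-Gases and Random Matrices* (Princeton University Press, Princeton, 2010), Chap. 4.
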